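# The Cost of Separating Diffusion Layers in Heterogeneous Network Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the double mixture model of Yuan, Huang and Adeel, each node secretly selects, anew in each cascade, the network layer through which it can be activated. We determine how many cascades are needed to undo this mixing in dense networks. Consider $N$ nodes, a fixed number $K\ge2$ of layers, exponential delays, a uniformly random source, and rates in $[0,1]$ whose average over layers is bounded below. Order $N^{2K-1}\log N$ cascades are necessary and sufficient to recover the incoming rates and layer probabilities of every node, up to relabeling at each node, with small constant Wasserstein error. The lower bound holds for well-separated layers of rank two. The matching estimator needs no structural constraint, but takes exponential time. For two separated layers, the minimax squared parameter error from $C\ge N^3$ cascades is $N^5/C$, up to a factor $\log(NC)$. For a sparse layer of degree $d$ and an incoherent rank-one layer, with $\log N\lesssim d\lesssim\sqrt N$ and $C\ge d^2$, hiding the labels can raise the squared error of the layer probabilities by a factor of order at least $d$.

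*Keywords:* minimax rate, moment tensors, multi-layer networks, trace complexity.

## 1 Introduction

Records of how a rumor, a disease or a research topic spreads usually show when each individual was reached, and seldom by whom. Network inference uses many such records to reconstruct the transmission rates. When all cascades follow one network, the problem has a convex likelihood (Gomez-Rodriguez et al. 2011), recovery guarantees (Daneshmand et al. 2014) and information-theoretic lower bounds (Park & Honorio 2016). For unweighted graphs on $N$ nodes, Abrahao et al. (2013) show that the worst case requires $N^2$ cascades, up to logarithms. The first two activations of each cascade suffice to attain this order.

Individuals are often linked by several kinds of relations. Hoffmann et al. (2020) study a discrete-time mixture of two graphs in which one hidden label governs a whole cascade and transmissions are observed. There, $O(N\log N)$ cascades suffice under connectivity and separation conditions. Yuan, Huang & Adeel (2025), hereafter YHA, give every node its own hidden label in every cascade; see also Huang et al. (2025). For a sparse layer and a low-rank layer, they bound the error of an EM algorithm in terms of the error of an oracle estimator. They compare the resulting rates with those of the graphical Lasso and matrix completion. Their bound contains model-dependent constants and comes without a lower bound, and they leave more than two layers to future work.

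This paper determines the price of node-level labels when the average network is dense and delays are exponential. For every fixed $K\ge 2$, the worst-case number of cascades is of order $N^{2K-1}\log N$. We find the dependence on the accuracy as well, with and without separation between layers. Restricting the layers to rank two does not improve the order. Unlike in the homogeneous problem, attaining it requires a constant fraction of each cascade. We also prove a separate lower bound under the rank-sparsity condition of YHA. To our knowledge, no lower bounds for this model have been published.

The mechanism is self-averaging. By the time a node is activated, it has been exposed to a constant fraction of the population. Two layers that disagree on every edge may then produce cumulative hazards that differ by only $N^{-1/2}$, so a well-separated mixture behaves like one with a weak signal. Moment matching for such mixtures is established (Heinrich & Kahn 2018, Wu & Yang 2020, Bandeira et al. 2020, Balanov et al. 2026). We also borrow moment tensors, and the reduction to a $K$-dimensional subspace, from the Gaussian analysis of Doss et al. (2023).

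These results do not transfer directly. Exposures in a cascade are dependent and censored, their law has order $N^2$ unknown parameters, and projecting them does not give a smaller model of the same kind. Our main tools are a block of exactly independent activation times inside the cascade, and a bound showing that all plausible mixtures lie near a family of bounded dimension.

## 2 Double mixture model for cascade data

Let $\Theta^{(1)},\dots,\Theta^{(K)}\in[0,1]^{N\times N}$ be the layers, where $\Theta^{(k)}_{ji}$ is the rate from $j$ to $i$. Diagonal entries play no role. In each of $C$ independent cascades, a uniformly chosen source is activated at time $0$. Each node $i$ independently draws a hidden label $Z_i$ with $\mathbb P(Z_i=k)=\pi_{ik}$. A node other than the source is activated at the time $t_i$ when
$$\sum_{j\ne i}\Theta^{(Z_i)}_{ji}(t-t_j)_+$$
reaches an independent threshold $E_i\sim\mathrm{Exp}(1)$. This is the construction of Sellke (1983), and it is equivalent to independent exponential delays on the edges. Activations are observed up to time $T$. The exponential model of YHA is the case $K=2$, with layers $\Theta,\Psi$ and $\pi_i=\pi_{i1}$.

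The law of the data depends on the parameters only through the mixing distributions
$$G_i=\sum_{k=1}^K\pi_{ik}\,\delta_{w_{ik}},\qquad w_{ik}=N^{-1/2}\big(\Theta^{(k)}_{ji}\big)_{j\neq i}.$$
We measure error by the Wasserstein distance $W_1$ with Euclidean cost. This is a root-mean-square error per edge, and it ignores relabeling at a node. All atoms lie in the unit ball.

Fix a node $i$ and condition on it not being the source. The *reduced cascade* is obtained by deleting $i$. It agrees with the observed cascade until $t_i$. In the reduced cascade let $X_j=(t-t_j)_+$, and use the total exposure $s=\sum_jX_j$ as the clock. If $n(s)$ nodes are active, then $dt/ds=1/n(s)$, and $\dot X(s)$ is the uniform probability vector on the active nodes. Put $x(s)=\sqrt N X(s)$ and
$$L_G(x)=\int e^{-\langle w,x\rangle}\,dG(w),\qquad L_G(s)=L_G(x(s)),\qquad h_G(s)=-\frac{d}{ds}\log L_G(s).$$
Given the reduced cascade, the exposure $S$ at which $i$ is activated has survival function $L_{G_i}(s)$. For every admissible $G$, we have $0\le h_G\le1$ and $e^{-s}\le L_G(s)\le1$.

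Throughout, $q=2K-1$ and $N$ is sufficiently large. Constants, including those in $\lesssim$ and $\asymp$, depend only on $K$ and on the numbers $a,\gamma$ below.

**Assumption 1.** For a fixed $a\in(0,1/4]$, we have $\sum_k\pi_{ik}\Theta^{(k)}_{ji}\ge a$ for all $j\ne i$. The window satisfies $T\ge c_0\log N/N$, where $c_0=c_0(K,a)$ is large enough.

**Assumption 2.** For a fixed $\gamma>0$, we have $\pi_{ik}\ge\gamma$ and $\|w_{ik}-w_{il}\|\ge\gamma$ for all $i$ and $k\ne l$.

Assumption 1 allows individual layers to be sparse. It holds in the specification of YHA when the entries of $\Psi$ and the probabilities $1-\pi_i$ are bounded below. Assumption 2 is used only where stated.

## 3 Method

### 3.1 Model identification

Let $\sigma\le1$ be the calendar time at which $s=1$. We stop the reduced cascade at calendar time $\min(\sigma+1/N,T)$. Write $\bar s\le2$ for the exposure at that time and $\bar x=x(\bar s)$. We call the law $Q$ of the stopped reduced cascade the *design*.

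For a signed measure $\nu$, define
$$M_\ell(\nu)=\int w^{\otimes\ell}d\nu,\qquad \|\nu\|_{\rm M}=\max_{0\le\ell\le q}\|M_\ell(\nu)\|,\qquad d\nu_y=e^{-\langle w,y\rangle}d\nu,$$
where tensors carry the Frobenius norm. Let $\mathcal S$ be the set of signed measures with at most $2K$ atoms, all in the unit ball.

**Proposition 1.** *Under Assumption 1, the following hold for every $\nu\in\mathcal S$.*

*(a) There is a vector $y$ with $\|y\|\lesssim1$ such that*
$$\|M_\ell(\nu_y)\|\lesssim N^{\ell/2}\|L_\nu(\bar x)\|_{L^2(Q)},\qquad 0\le\ell\le q.$$

*(b) There is a function $\phi$ of $\bar x$, with $|\phi|\le1$, such that*
$$\mathbb E_Q[\phi L_\nu(\bar x)]\gtrsim N^{-q/2}\|\nu\|_{\rm M},\qquad |\mathbb E_Q[\phi L_{\nu'}(\bar x)]|\lesssim N^{-q/2}\|\nu'\|_{\rm M}\quad\text{for all }\nu'\in\mathcal S.$$

Moments up to order $q$ determine a $K$-atomic law. Proposition 1 therefore identifies $G_i$ for any fixed number of layers, using only exposures that single-source cascades produce.

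Fitting the parameters of one node gives an $L^2$ error of about $\sqrt{N/C}$. Part (a) alone would then call for about $N^{2K}$ cascades. The next result removes the extra factor $N$.

**Proposition 2.** *Under Assumption 1, let $G,G'$ be $K$-atomic laws in the unit ball with $\|L_G(\bar x)-L_{G'}(\bar x)\|_{L^2(Q)}\le\rho$. Let $\Pi G$ be the image of $G$ under orthogonal projection onto the span of the atoms of $G'$. Then $\|G-\Pi G\|_{\rm M}\lesssim N^{K/2}\rho$.*

### 3.2 Model estimation

Set $\Lambda=\log(NC)$ and $\varepsilon=\sqrt{\Lambda/C}$. If $N^{q/2}\varepsilon>1$, return any admissible value. Otherwise restrict rates and probabilities to multiples of $(NC)^{-4}$. Let $\mathcal G$ be the resulting set of mixing distributions for node $i$. Let $\mathcal Q$ be the resulting set of designs that satisfy Assumption 1 with $a/2$, and choose $c_0$ for this value. Then $\log|\mathcal G|\lesssim N\Lambda$ and $\log|\mathcal Q|\lesssim N^2\Lambda$.

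For each $i$, take three disjoint folds of $\lfloor C/6\rfloor$ cascades whose source is not $i$. The procedure combines least squares for intensities (Reynaud-Bouret 2006), a split-sample correction in the spirit of Bickel (1982), and minimum-distance selection (Yatracos 1985). The constants $c_1,c_2,c_3$ are chosen in Appendix A.5.

**Step 1: candidates.** On the first fold, average
$$\mathrm{LS}_G=\int_0^{S\wedge\bar s}h_G^2\,ds-2h_G(S)\mathbb 1\{S\le\bar s\}.$$
Let $\tilde G$ minimize this average over $\mathcal G$, with associated functions $\tilde L,\tilde h$. Let $\hat{\mathcal G}$ contain all $G\in\mathcal G$ whose average is within $c_1N\varepsilon^2$ of the minimum. Choose a maximal subset $\mathcal N\subset\hat{\mathcal G}$ with pairwise $\|\cdot\|_{\rm M}$-distances above $c_2N^{q/2}\varepsilon$.

**Step 2: design.** For $Q'\in\mathcal Q$, let $\Phi(Q')$ contain one function from Proposition 1(b) for each difference of two members of $\mathcal N$. Let $\mathcal F_s$ be the history of the reduced cascade. For $\phi\in\Phi(Q')$, define
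$$g(s)=\frac{\mathbb E_{Q'}[\phi\tilde L(\bar x)\mid\mathcal F_s]}{\tilde L(s)},\qquad \vartheta(Q',\phi,G)=\mathbb E_{Q'}\big[\phi\,(L_G-\tilde L)(\bar x)\big].$$
The conditional expectation is computed by continuing the history under $Q'$. Thus $g$ is defined for every history, and $|g|\le e^2$. On the second fold, compute the median of $\lceil c_3N^2\Lambda\rceil$ block means of
$$F_{g,G}=\int_0^{S\wedge\bar s}g\,(\tilde h-h_G)\,ds,$$
and call it $\hat F_{g,G}$. Select
$$\hat Q\in\arg\min_{Q'\in\mathcal Q}\ \max_{\phi\in\Phi(Q'),\,G\in\hat{\mathcal G}}|\hat F_{g,G}-\vartheta(Q',\phi,G)|.$$

**Step 3: selection.** On the third fold, compute the mean $\bar Y_g$ of
$$Y_g=\int_0^{S\wedge\bar s}g\tilde h\,ds-g(S)\mathbb 1\{S\le\bar s\}.$$
Return
$$\hat G_i\in\arg\min_{G\in\mathcal N}\ \max_{\phi\in\Phi(\hat Q)}|\bar Y_g-\vartheta(\hat Q,\phi,G)|.$$

Every statistic uses the reduced cascade only up to $S\wedge\bar s$, so it is observable.

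## 4 Theory

All proofs are in the Appendix.

**Theorem 4.1.** *Let $\Delta_+=\min\{1,\sqrt{N^{2K-1}\log(NC)/C}\}$. Under Assumption 1, the estimator of Section 3.2 satisfies*
$$\mathbb E\max_iW_1(\hat G_i,G_i)\lesssim\Delta_+^{1/(2K-1)}.$$
*If Assumption 2 also holds, the same estimator has risk $\lesssim\Delta_+$.*

For the converse, we allow each record to be cut at its $m$-th activation. Complete records correspond to $m=N$.

**Theorem 4.2.** *Let $2\le m\le N$ and*
$$\Delta_-=\min\Big\{1,\sqrt{N^{2K-1}(N/m)^{2K-2}\log N/C}\Big\}.$$
*Even when $T=\infty$, every estimator satisfies*
$$\sup\ \mathbb E\max_iW_1(\hat G_i,G_i)\gtrsim\Delta_-^{1/(2K-1)},$$
*where the supremum is over models obeying Assumption 1 whose layers all have rank at most two. If the supremum is further restricted by Assumption 2, with $\gamma$ below a constant depending on $K$, it is $\gtrsim\Delta_-$.*

*Remark 1:* For complete records the two theorems match whenever $C$ is at most polynomial in $N$. For any accuracy $\epsilon$ between $1/N$ and a small constant, the optimal number of cascades under Assumption 1 is of order
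$$\frac{N^{2K-1}\log N}{\epsilon^{2}}\quad\text{with Assumption 2},\qquad \frac{N^{2K-1}\log N}{\epsilon^{4K-2}}\quad\text{without it}.$$
Rank-two layers have $O(N)$ parameters and unrestricted layers have order $N^2$, yet their cost is the same.

*Remark 2:* No method that reads only the first $o(N)$ activations of each cascade attains these orders. With two layers, a method that reads a bounded number of initial activations needs at least order $N^5\log N$ cascades.

YHA use the loss $\|\hat\Omega-\Omega\|^2=\|\hat\Theta-\Theta\|_F^2+\|\hat\Psi-\Psi\|_F^2+\|\hat\pi-\pi\|^2$. In the next statement, diagonals are omitted and each loss is minimized over swaps of the two labels at each node.

**Corollary 4.3.** *Let $K=2$ and $C\ge N^3$. Over models obeying Assumptions 1 and 2, with $\gamma$ a small constant,*
$$\frac{N^5}{C}\lesssim\inf\sup\mathbb E\|\hat\Omega-\Omega\|^2\lesssim\frac{N^5\log(NC)}{C},$$
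$$\frac{N^4}{C}\lesssim\inf\sup\mathbb E\|\hat\pi-\pi\|^2\lesssim\frac{N^4\log(NC)}{C}.$$
*The same bounds hold when both layers are required to have rank at most two.*

*Remark 3:* The rank-two models lie in the parameter space of Theorem 4.1 of YHA, with a complete structural network. On them, the three estimation rates listed in YHA's Remark 1 sum to $O(N^2\log N/C)$. Their theorem also involves a contraction hypothesis, an optimization term and curvature constants, so the corollary does not contradict it. It shows that any guarantee valid across these models must exceed those rates by a factor of order at least $N^3/\log N$. With observed labels, sample proportions would estimate $\pi$ with squared error at most $N/(4C)$.

Dense layers violate the rank-sparsity condition that YHA, following Chandrasekaran et al. (2011), use to align labels across nodes. For a support $A$ and the tangent space $\mathcal T$ at $\Psi$ to the matrices of the same rank, the condition is
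$$\max_{\mathrm{supp}(M)\subset A,\ \|M\|_\infty\le1}\|M\|_{\rm op}\ \times\max_{M\in\mathcal T,\ \|M\|_{\rm op}\le1}\|M\|_\infty<1.\tag{1}$$
Hidden labels can have a polynomial cost under this condition too. Assumptions 1 and 2 are not imposed in the next result.

**Theorem 4.4.** *Let $K=2$ and let $d$ be an integer with $6\log N\le d\le\sqrt N/4$. For every $C$ and $T\le\infty$, there is a support $A$, with in-degrees $d$ and out-degrees at most $2d$, such that every estimator that knows $A$ satisfies*
$$\sup\mathbb E\|\hat\pi-\pi\|^2\gtrsim N\min\{d/C,\ C^{-1/2}\}.$$
*The supremum is over models with $\mathrm{supp}(\Theta)=A$, $\mathrm{rank}(\Psi)=1$ and $\pi_i\in[0.5,0.51]$ that satisfy (1).*

For $d\asymp\sqrt N$ and $C\ge N$, the bound is $N^{3/2}/C$. Thus the oracle rate $N\log N/C$ for $\pi$ cannot be attained uniformly under (1).

## 5 Least favorable networks

We first build a curve of scalar mixtures $\mu_z=\sum_kp_k(z)\delta_{\alpha_k(z)}$. Fix $\mu_0$ with positive weights and $K$ distinct atoms in $(-1,1)$. The Jacobian of the moments of orders $0,\dots,q$ with respect to weights and atoms is a confluent Vandermonde matrix with rescaled columns, so it is nonsingular. The inverse function theorem gives a smooth curve, for $0\le z\le z_0$, along which
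$$\int\alpha^\ell\,d(\mu_z-\mu_0)=\begin{cases}0,&\ell<q,\\ z,&\ell=q,\\ O(\ell z),&\ell>q.\end{cases}\tag{2}$$
For small $z_0$, the atoms stay separated in $[-1,1]$ and the weights stay bounded below.

Give each sender a sign $u_j\in\{-1,1\}$ and each receiver a value $z_i\in\{0,z\}$. For $0<\eta\le1$, set
$$\Theta^{(k)}_{ji}=\frac12+\frac\eta8\,u_j\,\alpha_k(z_i),\qquad\pi_{ik}=p_k(z_i).\tag{3}$$
The senders form two communities, and a label decides how strongly a node favors one of them. Each layer has rank at most two and entries in $[3/8,5/8]$. For $\eta=1$, Assumption 2 holds with a constant depending only on $K$.

**Proposition 3.** *Let $P,P'$ be the laws of one cascade, recorded up to its $m$-th activation, under two models (3) that differ in a single $z_i$. On average over independent uniform signs $u$,*
$$\mathbb E_u\,\mathrm{KL}(P\,\|\,P')\lesssim z^2\eta^{2q}N^{-q}(m/N)^{q-1}.$$

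## 6 Conclusion

In dense networks with exponential delays, two layers cost order $N^3\log N$ cascades in the worst case, and each further layer multiplies the cost by $N^2$. Neither low rank nor separation changes this order in $N$. Several questions remain open. Our estimator searches exponentially large sets, and we do not know whether a polynomial-time method attains its rate. We have no matching upper bound for Theorem 4.4, and we have not treated Rayleigh or power-law delays.

## Appendix A: Upper bounds

Both appendices use the bound
$$\mathbb E\,(1+\mathrm{Bin}(n,p))^{-k}\le k!/(np)^k.\tag{4}$$
It follows from $(1+b)^{-k}\le k!/\{(b+1)\cdots(b+k)\}$ and the binomial theorem.

### A.1 Measures with few atoms

**Lemma 1.** *Let $\nu$ be a signed measure with at most $k\le2K$ atoms in the unit ball. For $\|x\|\le B$ and $\ell\le2K$,*
$$\|M_\ell(\nu_x)\|\le c(K,B)\max_{j<k}\|M_j(\nu)\|.$$
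*In particular, $\|\nu_x\|_{\rm M}\asymp\|\nu\|_{\rm M}$ for bounded $x$.*

*Proof.* Let $b$ denote the maximum on the right. For a unit vector $\beta$, the numbers $\int\langle\beta,w\rangle^jd\nu$ obey a linear recurrence whose characteristic roots are the projected atoms. Its coefficients have absolute sum at most $2^k$, so the $j$-th number is at most $2^{kj}b$ in absolute value.

By polarization, a symmetric tensor $M$ of order $j$ on a space of dimension at most $2K$ satisfies
$$\|M\|\le(e\sqrt{2K})^{j}\max_{\|\beta\|=1}|\langle M,\beta^{\otimes j}\rangle|.\tag{5}$$
Hence $\|M_j(\nu)\|\le c^jb$ for all $j$. Expanding the exponential gives $\|M_\ell(\nu_x)\|\le\sum_jB^j\|M_{\ell+j}(\nu)\|/j!\le c^\ell e^{cB}b$. The last claim follows because $(\nu_x)_{-x}=\nu$. ∎

**Lemma 2.** *For $K$-atomic laws $G,G'$ in the unit ball, $W_1(G,G')\lesssim\|G-G'\|_{\rm M}^{1/q}$. If $G$ satisfies Assumption 2, the atoms can be ordered so that*
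$$\max_k\big(|\pi_k-\pi'_k|+\|w_k-w'_k\|\big)\lesssim\|G-G'\|_{\rm M}.$$

*Proof.* Put $b=\|G-G'\|_{\rm M}$ and work in the span of the atoms, of dimension at most $2K$. We use two published facts.

- If two $K$-atomic laws on $[-1,1]$ have their first $q$ moments within $b$, their $W_1$ distance is $O(Kb^{1/q})$ (Wu & Yang 2020, Proposition 1).
- For $K$-atomic laws on $\mathbb R^D$, $W_1$ is at most $K^2\sqrt D$ times the largest $W_1$ distance between their one-dimensional projections (Doss et al. 2023, Lemma 3.1).

Together they give the first claim.

For the second, we may assume $b$ is below a small constant. Each $w_k$ then has its own atom $w_k'$ within distance $W_1(G,G')/\gamma$, so $r=\max_k\|w_k-w'_k\|$ is small. Consider
$$f(w)=\big(\alpha+\langle\beta,w-w_k\rangle\big)\prod_{l\ne k}\|w-w_l\|^2.$$
This polynomial has degree at most $q$, and it vanishes with its gradient at every $w_l$ with $l\ne k$. By separation, bounded choices of $\alpha,\beta$ produce any prescribed bounded value and gradient at $w_k$. Since $|\int f\,d(G'-G)|\lesssim b$, Taylor's formula gives
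$$\big|(\pi'_k-\pi_k)f(w_k)+\pi'_k\langle\nabla f(w_k),w'_k-w_k\rangle\big|\lesssim b+r^2.$$
Value one and gradient zero give $|\pi_k'-\pi_k|\lesssim b+r^2$, so $\pi_k'\ge\gamma/2$. Value zero and a unit gradient along $w_k'-w_k$ give $r\lesssim b+r^2$. As $r$ is small, $r\lesssim b$. ∎

### A.2 An independent block inside the cascade

Let $\varrho_1(t)=30(1/4-t^2)^2$ on $[-1/2,1/2]$. This density is symmetric, is bounded by $2$, and has Fisher information $40$.

**Lemma 3.** *Under Assumption 1, on an extension of the probability space, there are a $\sigma$-field $\mathcal H$, an $\mathcal H$-measurable set of nodes $J$, and an $\mathcal H$-measurable vector $y$ with the following properties.*

1. *We have $\bar x=y+U/\sqrt N$, where $U$ vanishes outside $J$. Given $\mathcal H$, its coordinates in $J$ are independent with density $\varrho_1$.*
2. *If $J\ne\emptyset$, the cube $y+N^{-1/2}[-1/2,1/2]^J$ lies within a constant distance of the origin.*
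3. *For every set $I$ of $2K$ nodes of the reduced cascade, $\mathbb P(I\subset J)\gtrsim1$.*

*Proof.* Given the history up to exposure $s\le1$, the labels of the inactive nodes are independent. Node $j$ has label $k$ with conditional probability at least $\pi_{jk}/e$, so its hazard in exposure time is at least $a/e$. Therefore $n(s)-1$ stochastically dominates $\mathrm{Bin}(N-2,1-e^{-as/e})$. By (4), $\mathbb E[1/n(s)]\lesssim\min\{1,1/(Ns)\}$. Since
$$\sigma=\int_0^1\frac{ds}{n(s)},\qquad\|x(1)\|\le\int_0^1\sqrt{\frac N{n(s)}}\,ds,$$
we obtain $\mathbb E\sigma\lesssim\log N/N$ and $\mathbb E\|x(1)\|\lesssim1$. For large constants $B$ and $c_0$, Markov's inequality shows that
$$\mathcal E=\{n(1)\ge N/B,\ \|x(1)\|\le B,\ \sigma+1/N\le T\}$$
fails with probability at most $e^{-2K}/4$. Outside $\mathcal E$, take $J=\emptyset$ and $y=\bar x$.

A node other than the source is inactive at $\sigma$ if its threshold exceeds $1$. Hence, with probability at least $e^{-2K}/4$, the event $\mathcal E$ holds and all of $I$ is inactive at $\sigma$.

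On $\mathcal E$, reveal the labels of the inactive nodes. Let $R_j\le n(1)$ be the total rate into $j$ from the nodes active at $\sigma$. Call $j$ *receptive* if $R_j\ge an(1)/2$. Under the prior label probabilities, $R_j$ has mean at least $an(1)$, so this event has probability at least $a/2$. Given the history, inactive nodes are thus independently receptive with probability at least $a/(2e)$.

By memorylessness, the future is generated by independent exponential delays. These are $D_j$, of rate $R_j$, from the active set to $j$, and $D_{jl}$, of rate at most $1$, between inactive nodes. Reveal all the $D_{jl}$. Call $j$ *isolated* if $D_{jl}$ and $D_{lj}$ exceed $1/N$ for every other inactive $l$. Any $2K$ inactive nodes are all isolated with probability at least $e^{-4K}$.

Let $J_0$ be the set of receptive isolated nodes, and reveal $D_j$ for $j\notin J_0$. Until time $\sigma+1/N$, a node in $J_0$ activates nobody and can be activated only through $D_j$. The coordinates of $\bar x$ outside $J_0$ are therefore determined. Inside $J_0$, the variables
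$$\sqrt N\,\bar x_j=(1-ND_j)_+$$
are independent, with densities at least $a/(2eB)$ on $(0,1)$.

Each of these laws is a mixture that gives weight $a/(4eB)$ to the density $\varrho_1(\cdot-1/2)$. Let $J$ contain the nodes assigned to this component. Reveal $J$ and the coordinates in $J_0\setminus J$, and let $\mathcal H$ contain everything revealed. Set $y_j=1/(2\sqrt N)$ on $J$ and $y_j=\bar x_j$ elsewhere.

Property 1 holds by construction. Each point of the cube differs from $x(1)$ by at most $N^{-1/2}$ in every coordinate, so its norm is at most $B+1$. Multiplying the successive conditional probabilities gives property 3. ∎

### A.3 Proof of Proposition 1

Let $V$ be a $2K$-dimensional subspace containing the atoms of $\nu$. Let the columns of $O$ be an orthonormal basis of $V$, and let $O_I$ consist of the rows indexed by $I$. The Cauchy–Binet formula and Lemma 3 give
$$\mathbb E\det(O_J^\top O_J)=\sum_{|I|=2K}\det(O_I)^2\,\mathbb P(I\subset J)\ge c.$$
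The eigenvalues of $O_J^\top O_J$ lie in $[0,1]$. So the event $\mathcal A\in\mathcal H$ that the smallest is at least $c/2$ has probability at least $c/2$.

Condition on $\mathcal H$, within $\mathcal A$, and put
$$f(u)=L_\nu(y+u/\sqrt N),\qquad b_\ell=\|\nabla^\ell f(0)\|=N^{-\ell/2}\|M_\ell(\nu_y)\|.$$
Here $f$ is defined on $\mathbb R^{N-1}$ and depends only on the projection $P_Vu$.

Fix $\ell\le q$. By (5), some unit $\beta\in V$ has $|\partial_\beta^\ell f(0)|\gtrsim b_\ell$. It can be chosen measurably from a fixed finite net. On $\mathcal A$, there is a vector $v$ supported on $J$ with $\|v\|\le1/(8q^2)$ and $P_Vv=c'\beta$, for a constant $c'>0$. Thus $|\partial_v^\ell f(0)|\gtrsim b_\ell$.

Let $\varrho$ be the product density of $U$ on $\mathbb R^J$, and put $\omega(u)=\min_{0\le k\le q}\varrho(u+kv)$. The Fisher information of $\varrho$ is $40$ in every unit direction. A shift by $kv$ therefore has total variation distance at most $4k\|v\|$ from $\varrho$, and summing over $k$ gives $\int\omega\ge1/2$. Define
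$$\varphi_\ell(u)=\pm\sum_{k=0}^\ell(-1)^{\ell-k}\binom\ell k\frac{\omega(u-kv)}{\varrho(u)},$$
with the sign of $\partial_v^\ell f(0)$. Then $|\varphi_\ell|\le2^q$. For smooth $\psi$, the integral formula for finite differences gives
$$\mathbb E[\varphi_\ell(U)\psi(U)\mid\mathcal H]=\pm\int\omega(u)\int_{[0,1]^\ell}\partial_v^\ell\psi\big(u+(t_1+\dots+t_\ell)v\big)\,dt\,du.\tag{6}$$
By convexity, all evaluation points lie in $[-1/2,1/2]^J$.

Taking $\psi(u)=L_{\nu'}(y+u/\sqrt N)$ and applying Lemma 1 yields
$$\big|\mathbb E[\varphi_\ell L_{\nu'}(\bar x)\mid\mathcal H]\big|\lesssim N^{-\ell/2}\|\nu'\|_{\rm M}\qquad(\nu'\in\mathcal S).\tag{7}$$

Next take $\psi=f$ and expand $\partial_v^\ell f$ about $0$. By Lemma 1, $\|\nabla^{q+1}f\|\lesssim N^{-(q+1)/2}\|\nu\|_{\rm M}$ on the cube. All derivative tensors act only on $V$, so only the projection of the evaluation point enters the expansion. Moreover $\omega\le\varrho$, and $\|P_VU\|$ has bounded moments of each fixed order by Hoeffding's inequality. Hence
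$$\mathbb E[\varphi_\ell L_\nu(\bar x)\mid\mathcal H]\ge c_4b_\ell-c_5\Big(\sum_{k=\ell+1}^qb_k+N^{-(q+1)/2}\|\nu\|_{\rm M}\Big).\tag{8}$$

*(a)* The left side of (8) is at most $2^q\zeta$, where $\zeta^2=\mathbb E[L_\nu(\bar x)^2\mid\mathcal H]$. Downward induction on $\ell$ gives
$$\max_{\ell\le q}b_\ell\lesssim\zeta+N^{-(q+1)/2}\|\nu\|_{\rm M}.$$
Lemma 1 gives $\|\nu\|_{\rm M}\lesssim N^{q/2}\max_{\ell\le q} b_\ell$, so the last term can be absorbed for large $N$. Finally, choose an outcome in $\mathcal A$ with $\zeta^2\le\mathbb E_Q[L_\nu(\bar x)^2]/\mathbb P(\mathcal A)$, and use its $y$.

*(b)* On $\mathcal A$, choose $\ell\le q$ to maximize $\|M_\ell(\nu_y)\|$. Then $b_\ell\asymp N^{-\ell/2}\|\nu\|_{\rm M}$, and the subtracted terms in (8) are $O(N^{-1/2}b_\ell)$. By (7) and (8), both inequalities hold for
$$\phi=\mathbb E\big[2^{-q}N^{-(q-\ell)/2}\varphi_\ell(U)\mathbb 1_{\mathcal A}\ \big|\ \bar x\big].\qquad∎$$

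### A.4 Proof of Proposition 2

Apply Proposition 1(a) to $\nu=G-G'$. Let $\beta$ be a unit vector orthogonal to the atoms of $G'$, and put $d\lambda=\langle\beta,w\rangle\,d\nu=\langle\beta,w\rangle\,dG$. This measure has at most $K$ atoms.

For $j<K$, the tensor $M_j(\lambda_y)$ is a contraction of $M_{j+1}(\nu_y)$, so its norm is $O(N^{K/2}\rho)$. Apply Lemma 1 to $\lambda_y$, with $k=K$ and $x=-y$. It gives $\|M_j(\lambda)\|\lesssim N^{K/2}\rho$ for every $j\le q$.

Extend an orthonormal basis of the span of the atoms of $G'$ to one for the atoms of both laws. An entry of $M_\ell(G)-M_\ell(\Pi G)$ vanishes unless one of its indices is a new basis vector $\beta$. In that case it is an entry of the corresponding $M_{\ell-1}(\lambda)$. There are at most $(2K)^q$ entries. ∎

### A.5 Proof of Theorem 4.1

We show that, with probability $1-O(1/(NC))$,
$$\max_i\|\hat G_i-G_i\|_{\rm M}\lesssim\Delta_+.\tag{9}$$
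Lemma 2 and the bound $W_1\le2$ then give the theorem. We may assume $\Delta_+=N^{q/2}\varepsilon\le1$, which implies $N^{3/2}\varepsilon\le1$.

*Rounding.* Round the true parameters to the grid. The estimator uses only calendar times up to $2$. Coupling the labels and the Poisson transmission clocks on this interval changes the law of the sample by $O(CN^2(NC)^{-4})$ in total variation. The moments change by $O((NC)^{-4})$. So we may assume that the true law $G_*=G_i$ belongs to $\mathcal G$ and the true design $Q$ belongs to $\mathcal Q$.

The folds for node $i$ exist except with probability at most $2^CN^{-C/2}$. We choose constants so that each concentration event below fails with probability at most $(NC)^{-2}$, conditionally on the earlier folds. A union bound over $i$ then suffices.

Write $L_*,h_*$ for the functions associated with $G_*$. For any bounded process $g$ determined by the reduced cascade, conditioning on that cascade gives
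$$\mathbb E\int_0^{S\wedge\bar s}g\,ds=\mathbb E_Q\int_0^{\bar s}gL_*\,ds,\qquad\mathbb E[g(S)\mathbb 1\{S\le\bar s\}]=\mathbb E_Q\int_0^{\bar s}gh_*L_*\,ds.\tag{10}$$

*Step 1.* By (10), the variable $\mathrm{LS}_G-\mathrm{LS}_{G_*}$ has mean
$$e_G=\mathbb E_Q\int_0^{\bar s}(h_G-h_*)^2L_*\,ds.$$
It is bounded by $4$ in absolute value and has second moment $O(e_G)$. By Bernstein's inequality and a union bound, for large $c_1$ its empirical mean is within $e_G/2+c_1N\varepsilon^2$ of $e_G$ for all $G\in\mathcal G$. Consequently $G_*\in\hat{\mathcal G}$, and $e_G\le4c_1N\varepsilon^2$ on $\hat{\mathcal G}$.

Let $D(G,G')=\int_0^{\bar s}|h_G-h_{G'}|\,ds$. Since $L_*\ge e^{-2}$, all $G,G'\in\hat{\mathcal G}$ satisfy
$$\sup_{s\le\bar s}|L_G(s)-L_{G'}(s)|\le D(G,G'),\qquad\mathbb E_QD(G,G')^2\lesssim N\varepsilon^2.\tag{11}$$
Apply Proposition 2 with $G'=\tilde G$. Because $K+1\le q$,
$$\|G-\Pi G\|_{\rm M}\le c_6N^{(K+1)/2}\varepsilon\le c_6\Delta_+\qquad(G\in\hat{\mathcal G}).$$

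Take $c_2=3c_6$. The moment vectors of $\Pi G$, for $G\in\mathcal N$, are then $c_6\Delta_+$-separated. They lie in the unit ball of a normed space of dimension at most $\sum_{\ell\le q}K^\ell$. A volume comparison gives
$$\log|\mathcal N|\lesssim\Lambda.\tag{12}$$

*Step 2.* The ratio $L_G/\tilde L$ starts at $1$ and has derivative $(\tilde h-h_G)L_G/\tilde L$. Integrating this derivative and conditioning on $\mathcal F_s$ inside the integral gives
$$\vartheta(Q',\phi,G)=\mathbb E_{Q'}\int_0^{\bar s}g\,(\tilde h-h_G)L_G\,ds.$$
For the true design $Q'=Q$, compare this with (10). By (11), every $G\in\hat{\mathcal G}$ satisfies
$$|\mathbb EF_{g,G}-\vartheta(Q,\phi,G)|\lesssim\mathbb E_Q[D(G,\tilde G)D(G,G_*)]\lesssim N\varepsilon^2\le\varepsilon.\tag{13}$$

For every $Q'$, (11) also gives $\mathbb EF_{g,G}^2\lesssim N\varepsilon^2$. The median of $b$ block means of $n\ge b$ independent copies of a variable with variance $v$ has error $O(\sqrt{vb/n})$ with probability at least $1-e^{-b/8}$ (Lugosi & Mendelson 2019). Our fold is large enough because $C\ge N^3\Lambda$. There are $e^{O(N^2\Lambda)}$ triples $(Q',\phi,G)$. For large $c_3$, all of them satisfy
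$$|\hat F_{g,G}-\mathbb EF_{g,G}|\lesssim\sqrt N\varepsilon\cdot N\varepsilon\le\varepsilon.\tag{14}$$

By (13) and (14), the criterion of Step 2 is $O(\varepsilon)$ at $Q$, and hence at $\hat Q$. Taking $G=G_*$ and using (14) again,
$$|\mathbb EF_{g,G_*}-\vartheta(\hat Q,\phi,G_*)|\lesssim\varepsilon\qquad(\phi\in\Phi(\hat Q)).$$

*Step 3.* By (10), $\mathbb EY_g=\mathbb EF_{g,G_*}$. The variables $Y_g$ are bounded, and there are at most $|\mathcal N|^2$ of them. Hoeffding's inequality and (12) give
$$\max_{\phi\in\Phi(\hat Q)}|\bar Y_g-\vartheta(\hat Q,\phi,G_*)|\lesssim\varepsilon.$$

By maximality of $\mathcal N$, some $G^\circ\in\mathcal N$ has $\|G^\circ-G_*\|_{\rm M}\le c_2\Delta_+$. The second inequality of Proposition 1(b), for the design $\hat Q$, shows that the criterion of Step 3 is $O(\varepsilon)$ at $G^\circ$. It is therefore $O(\varepsilon)$ at $\hat G_i$. For the function $\phi$ attached to $\hat G_i-G^\circ$, the first inequality gives
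$$N^{-q/2}\|\hat G_i-G^\circ\|_{\rm M}\lesssim\vartheta(\hat Q,\phi,\hat G_i)-\vartheta(\hat Q,\phi,G^\circ)\lesssim\varepsilon.$$
The triangle inequality proves (9). ∎

## Appendix B: Lower bounds

Censoring only removes information, so we take $T=\infty$. We use two standard reductions (Tsybakov 2009, Chapter 2).

*Fano.* Suppose $N+1$ parameters are pairwise at distance at least $\kappa$, and their sample laws satisfy $N^{-1}\sum_{i=1}^N\mathrm{KL}(P_i\|P_0)\le(\log N)/10$. Then the minimax expected distance is $\gtrsim\kappa$.

*Assouad.* Suppose models are indexed by $\{0,1\}^N$ and the loss is a sum of $N$ squared pseudometrics. Suppose flipping coordinate $i$ moves the parameter by at least $\kappa$ in the $i$-th pseudometric. If the total variation between sample laws averages at most $1/2$ over the edges of the cube, the minimax risk is $\gtrsim N\kappa^2$.

### B.1 Proof of Proposition 3

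If $i$ is the source, the two laws agree. Otherwise reveal the source and the labels and thresholds of all nodes except $i$. These have the same law in both models. The record is a function of them and of $S\wedge s_m$, where $s_m=\inf\{s:n(s)\ge m\}$.

Let $L,L'$ be the two conditional survival functions of $S$. Their hazards $h,h'$ lie in $[3/8,5/8]$. The conditional divergence is
$$\int_0^{s_m}L\Big(h\log\frac h{h'}-h+h'\Big)ds\le\frac83\int_0^{s_m}L\,(h-h')^2ds.\tag{15}$$

Put $\xi(s)=\langle u,X(s)\rangle$, so that $|\xi(s)|\le s$. By (3),
$$L-L'=\pm e^{-s/2}\psi(\xi),\qquad\psi(t)=\int e^{-\eta\alpha t/8}\,d(\mu_z-\mu_0)(\alpha).$$
Expanding the exponential and using (2),
$$|\psi(t)|\lesssim z\eta^q|t|^qe^{|t|/8},\qquad|d\psi/dt|\lesssim z\eta^q|t|^{q-1}e^{|t|/8}.$$
We also have $L(h-h')=-\frac d{ds}(L-L')-h'(L-L')$ and $L\ge e^{-5s/8}$. Hence (15) is at most a constant times
$$z^2\eta^{2q}\int_0^\infty e^{-s/8}\,\xi^{2q-2}(\xi^2+\dot\xi^2)\,\mathbb 1\{n(s)<m\}\,ds.\tag{16}$$

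We now average over the signs. The sign $u_j$ affects only transmissions out of $j$, so it has no influence before $j$ is activated. Given the source, labels and thresholds, the signs listed in order of activation are therefore independent and uniform. Moreover, $\dot\xi(s)$ is the average of the first $n(s)$ of them.

The count $n(s)$ is at least
$$\underline n(s)=1+\#\{j\notin\{i,\text{source}\}:E_j\le3s/8\},$$
which does not involve the signs. Running averages form a reverse martingale. Doob's and Khintchine's inequalities, followed by (4), give
$$\mathbb E|\dot\xi(s)|^{4q}\lesssim\mathbb E\,\underline n(s)^{-2q}\lesssim\{N(s\wedge1)\}^{-2q}.$$
Minkowski's and Markov's inequalities then yield
$$\|\xi(s)\|_{L^{4q}}\lesssim\frac{\sqrt s+s}{\sqrt N},\qquad\mathbb P(n(s)<m)^{1/2}\lesssim\min\Big\{1,\frac m{N(s\wedge1)}\Big\}^q.$$

By Hölder's inequality, the expected integral in (16) is at most a constant times
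$$N^{-q}\Big[\int_0^1s^{q-2}\min\Big\{1,\frac m{Ns}\Big\}^qds+\Big(\frac mN\Big)^q\Big]\lesssim N^{-q}\Big(\frac mN\Big)^{q-1}.\qquad∎$$

### B.2 Proofs of Theorem 4.2 and Corollary 4.3

In (3), take a base model with all $z_i=0$ and $N$ alternatives with exactly one $z_i=z$. The function $\alpha^q$ is $q$-Lipschitz on $[-1,1]$, so (2) gives $W_1(\mu_z,\mu_0)\ge z/q$. Any two of these models are thus at distance $\gtrsim\eta z$ in the loss $\max_iW_1$.

Let $z\eta^q=c\Delta_-$ with $c$ small. By Proposition 3, there is a sign vector for which the average divergence of the $C$-sample alternatives from the base model is at most $(\log N)/10$. Fano's bound gives risk $\gtrsim\eta z$. The choice $z=c$, $\eta=\Delta_-^{1/q}$ proves the first claim of Theorem 4.2. The choice $z=c\Delta_-$, $\eta=1$ proves the second.

The upper bounds in Corollary 4.3 follow from (9) and Lemma 2. Each node contributes $O(N\Delta_+^2)$ to the squared Frobenius errors and $O(\Delta_+^2)$ to the squared error of $\pi$.

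For the lower bounds, use the two-point laws with mean zero and variance $1/4$:
$$p\,\delta_{\frac12\sqrt{(1-p)/p}}+(1-p)\,\delta_{-\frac12\sqrt{p/(1-p)}}.$$
Their third moment is $(1-2p)/(8\sqrt{p(1-p)})$, which has nonzero derivative at $p=1/3$. Near this point they form a curve (2) along which $p$ and both atoms move by order $z$.

Take $\eta=1$ and $z=c\sqrt{N^3/C}$, and let $(z_i)$ range over the whole cube. Even after the best label swap, flipping $z_i$ moves the pair of columns by order $\sqrt Nz$ and moves $\pi_i$ by order $z$. Proposition 3 and Pinsker's inequality verify Assouad's condition for some $u$. The resulting bounds are $N^2z^2\asymp N^5/C$ and $Nz^2\asymp N^4/C$. ∎

### B.3 Proof of Theorem 4.4

Give each node $d$ parents in $A$, chosen uniformly among the other nodes and independently across nodes. By Chernoff's bound, all out-degrees are at most $2d$ with probability at least $1-Ne^{-d/3}\ge1-1/N$. For $z\le1/100$ and $\pi_i\in\{1/2,1/2+z\}$, set
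$$\Theta_{ji}=\frac{A_{ji}}{2\pi_i},\qquad\Psi_{ji}=\frac d{2(N-1)(1-\pi_i)}.$$

When the degree bound holds, the first factor in (1) is at most $\sqrt2\,d$ by Schur's test. Let $P_1,P_2$ project onto the left and right singular vectors of $\Psi$, whose entries are at most $1.03/\sqrt N$. Every $M\in\mathcal T$ equals $P_1M+(I-P_1)MP_2$. The second factor is therefore at most $2.06/\sqrt N$, and (1) holds.

Now compare two models that differ only in $\pi_i$, revealing the same variables as in B.1. Rescale the clock to $s=d\|X\|_1/(N-1)$, and put $y(s)=\sum_jA_{ji}X_j$. With $\lambda_\pm=1/(1\pm2z)$, the two conditional densities of $S$ are $p_z$ and $p_0$, where
$$2p_z(s)=\dot y\,e^{-\lambda_+y}+e^{-\lambda_-s}.$$

The reduced cascade is independent of column $i$ of $A$. Given that cascade, $\dot y(s)$ is the average of $n(s)$ draws without replacement from the numbers $(N-1)A_{ji}/d$. These running averages form a reverse martingale with mean $1$ and variance at most $N/(dn)$ after $n$ draws. Counting only activations through $\Psi$ shows that $n(s)-1$ dominates $\mathrm{Bin}(N-2,0.49(1-e^{-s}))$.

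Let $R(s)=\sup_{r\ge s}|\dot y(r)-1|$ and $\Gamma=\int_0^1R(s)\,ds$. Doob's inequality, (4) and Minkowski's inequality give
$$\mathbb ER(s)^2\lesssim\frac1{d(s\wedge1)},\qquad\mathbb E\Gamma^2\lesssim\frac1d.\tag{17}$$
Since $R$ is nonincreasing, $|y(s)-s|\le\Gamma(1+s)$.

The conditional squared Hellinger distance $H^2$ is always $O(z^2)$. Indeed, $S$ is a fixed function of the label and of an exponential threshold with rate $\lambda_+$ or $\lambda_-$, and the parameters of this pair change by $O(z)$. By (17), the event $\Gamma>1/10$ therefore contributes $O(z^2/d)$ to $\mathbb EH^2$.

On the event $\Gamma\le1/10$, we have $\min(y,s)\ge0.9y-0.1$ and $1+s\lesssim1+y$. Write $f(t)=e^{-\lambda_+t}-e^{-t}$, so that $|f(t)|\lesssim zte^{-0.9t}$ and $|f'(t)|\lesssim ze^{-0.9t}$. Then
$$2(p_z-p_0)=\dot y\{f(y)-f(s)\}+(\dot y-1)f(s)+\big(e^{-\lambda_+s}+e^{-\lambda_-s}-2e^{-s}\big).$$
The last term is even in $z$ and vanishes at $z=0$, so it is $O(z^2e^{-0.9s})$.

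We bound $H^2$ by $\int(p_z-p_0)^2/p_0$. Use $2p_0\ge\dot ye^{-y}$ for the first term and $2p_0\ge e^{-s}$ for the others. This gives
$$H^2\lesssim z^2\Gamma^2\int_0^\infty(1+y)^2e^{-0.6y}dy+z^2\int_0^\infty R(s)^2s^2e^{-0.8s}ds+z^4.$$
Combining both events with (17), we obtain $\mathbb EH^2\lesssim z^2/d+z^4$.

By Markov's inequality, some $A$ satisfies the degree bound and has average squared Hellinger distance $O(z^2/d+z^4)$ over the edges of the cube. Choose $z^2=c\min\{d/C,C^{-1/2}\}$ with $c$ small. Squared Hellinger distance is subadditive over independent cascades, so Assouad's condition holds. The risk is $\gtrsim Nz^2$. ∎
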